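# Implicit Regularization Beats Every Convex Spectral Regularizer in Over-parameterized Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

A positive semidefinite $n\times n$ matrix of rank $r\ll n$ has about $nr$ degrees of freedom, and nuclear norm minimization needs about $3nr$ Gaussian measurements to recover it. We prove that the implicit regularization of gradient flow needs fewer. We run gradient flow on an unregularized factorization of any search rank, from a small initialization and with $r$ infinitesimal perturbations. For large fixed $r$ and $n\to\infty$, it recovers the matrix from $1.541\,nr$ measurements, whatever the spectrum. When the spectrum decays, $(1+o(1))\,nr$ measurements suffice, which is the information-theoretic limit. No orthogonally invariant convex regularizer succeeds below $3nr$. The proof identifies the exact asymptotic error and loss of the local minima that the flow can visit, through a Kac–Rice comparison with matrix denoising.

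## 1 Introduction

*Over-parameterized matrix sensing* is the standard model for studying why gradient methods prefer low-dimensional solutions. A positive semidefinite (PSD) matrix $\Theta^\star\in\mathbb R^{n\times n}$ with nonzero eigenvalues $\theta_1\ge\dots\ge\theta_r>0$ is observed through $N$ measurements $\langle A_i,\Theta^\star\rangle$. The matrices $A_i$ have independent standard normal entries. With $\mathcal A(\Theta)=N^{-1/2}(\langle A_i,\Theta\rangle)_{i\le N}$, one solves

$$
\min_{X\in\mathbb R^{n\times r'}} f(X)=\tfrac14L(XX^\top),\qquad L(\Theta)=\|\mathcal A(\Theta-\Theta^\star)\|^2 .
$$

The rank $r$ is unknown, and the search rank $r'\ge r$ may be as large as $n$. For $r\ll n$ there are two benchmarks.

- **Counting.** No method can identify a general rank-$r$ matrix from fewer than $nr-\binom r2$ measurements.
- **Explicit regularization.** Nuclear norm minimization has a phase transition at $N\approx 3nr$, for every spectrum [DGM13, ALMT14].

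Ma, Liang and Fattahi [MLF25] explain implicit regularization by the ability of infinitesimally perturbed gradient descent to stay near a low-dimensional *implicit region*. For matrix sensing their guarantee needs $\tilde\Omega(\kappa^{10}nr^5)$ measurements, where $\kappa=\theta_1/\theta_r$. Specialized analyses improve the exponents, but they too operate far above the convex threshold.

### 1.1 Our Goal

Experiments in [ACHL19, LLL21] suggest that factorized gradient descent can succeed on samples that are too small for the nuclear norm. We ask whether this can be proved in the standard random model.

> *Does implicit regularization recover low-rank matrices from fewer Gaussian measurements than convex regularization, and how close does it come to the counting bound?*

### 1.2 Major Challenges

When $N$ is a small multiple of $nr$, the singular values of $\mathcal A$ on the tangent space at $\Theta^\star$ already spread over $1\pm\sqrt{nr/N}$. Hence no useful restricted isometry property (RIP) is available, and the trajectory is far from its population counterpart. Every estimate must also keep its leading constant.

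We therefore study only the part of the landscape that the flow visits. The flow gains one rank at a time, and each stage starts at the loss where the previous stage stopped. This loss must be low enough to confine the next stage, so we need a sharp bound on the loss of *every* local minimum at which a stage could stop.

### 1.3 Overview of Our Contributions

**Recovery below the convex threshold.** Theorem 1 gives recovery from about $\min\{1.541\,r,\ r+2\sqrt{r\,r_{\rm eff}}\}\cdot n$ measurements, where $r_{\rm eff}<r$ is small when the spectrum decays. Proposition 1 shows that every invariant convex regularizer needs $3nr$.

**An exact description of the visited landscape.** Theorem 2 constructs one implicit region for each rank. It shows that all local minima in a region have the same asymptotic error and loss.

**Implicit regularization without RIP.** Theorem 3 shows that the over-parameterized flow passes through these regions in order.

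### 1.4 Related Work

**Sample complexity of factorized methods.** The small-initialization guarantees of [LMZ18, SS21] need $nr^2\,\mathrm{poly}(\kappa)$ measurements, up to logarithms; see [CMR26] for a survey. With known rank and spectral initialization, $O(nr\kappa^2)$ measurements suffice [SZ25, LH26]. We know of no earlier guarantee for factorized gradient descent or flow below the convex threshold.

**Norms versus greedy learning.** Gunasekar et al. [GWB17] conjectured that the implicit regularizer is the nuclear norm. Specially built examples show otherwise [RC20, LLL21]. The picture of a flow that adds one rank at a time is due to Li, Luo and Lyu [LLL21], and it was established under RIP in [JLL23]. Theorem 3 is a version of this picture in which perturbations supply the necessary general position. The perturbations are multiplicative, in line with the suggestion of [MLF25] that anisotropic noise can be helpful.

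**Sharp asymptotics.** The link between recovery and denoising is known for convex programs [DGM13]. Message-passing algorithms built on it are predicted and observed to approach the counting bound [RG18, MTM24]. Our equation (3) has the form of their state evolution, with the truncation risk of [GD14]. Kac–Rice bounds have been used to locate critical points in other inference problems [FMM21, AMS25]. We estimate random determinants by concentration, as in [BBM22].

### 1.5 Notations

The space $\mathbb S$ of symmetric matrices carries the Frobenius inner product, and $Z$ is a standard Gaussian element of $\mathbb S$. For matrices, $\|\cdot\|$ is the operator norm. We write $\mathcal V_k$ for the manifold of PSD matrices of rank $k$, and $\mathsf T$ for its tangent space at the current point.

Throughout, $r$ and $\theta=(\theta_1,\dots,\theta_r)$ are fixed, $n\to\infty$, and $N/n\to a$. "With high probability" (w.h.p.) means with probability tending to one. To a PSD matrix $\Theta\neq\Theta^\star$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ we attach

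$$
E=\Theta^\star-\Theta,\quad G=\mathcal A^*\mathcal A(E)\in\mathbb S,\quad s=\|E\|_F,\quad \tau=\frac{s}{\sqrt{2a}},\quad u=\frac{\sqrt{L(\Theta)}}{s}.
$$

Thus $\nabla f(X)=-GX$ and $4u\tau=\sqrt{8L/a}$.

## 2 Main Results

### 2.1 Recovery Below the Convex Threshold

**Algorithm 1 (Infinitesimally perturbed gradient flow).** The inputs are a scale $\alpha$, a perturbation size $\gamma$ and a tolerance $\delta$.

1. Start from $X=\alpha\bar X$, where $\bar X\in\mathbb R^{n\times r'}$ has independent standard normal entries.
2. Follow $\dot X=-\nabla f(X)$.
3. For $k=1,2,\dots$, when $\lambda_k(XX^\top)$ first reaches $\gamma$, replace $X$ by $(I+\gamma\Xi_k)X$. The $\Xi_k$ are independent and uniform in the unit Frobenius ball of $\mathbb R^{n\times n}$.
4. Stop when $L(XX^\top)\le\delta^2$.

The algorithm does not use $r$, and its iterates have full rank $r'$. Define

$$
c_\star=\frac{3+\sqrt{10}}4=1.5405\ldots,\qquad r_{\rm eff}=\max_{1\le k\le r}\ \sum_{i>k}\frac{\theta_i^2}{\theta_k^2}.
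$$

**Theorem 1 (Recovery).** *For every $\epsilon>0$ there are constants $a_0$ and $C$, depending only on $\epsilon$, with the following property. Suppose that*

$$
a\ge a_0\qquad\text{and}\qquad a\ge(1+\epsilon)\min\big\{c_\star r,\ r+2\sqrt{r\,r_{\rm eff}}\big\}. \tag{1}
$$

*Then, w.h.p. over $\mathcal A$, there is $\gamma_0>0$ such that the following holds for all $r\le r'\le n$ and all $\gamma,\delta\in(0,\gamma_0]$. With probability tending to one as $\alpha\to0$, Algorithm 1 stops and returns $X$ with $\|XX^\top-\Theta^\star\|_F\le C\delta$.*

**Proposition 1 (Convex regularizers need $3nr$).** *If $a<3r$, then w.h.p. there is a PSD matrix $\Theta\ne\Theta^\star$ with $\mathcal A(\Theta)=\mathcal A(\Theta^\star)$ such that $R(\Theta)\le R(\Theta^\star)$ for every convex $R$ that is invariant under orthogonal conjugation.*

For the nuclear norm this threshold is known. Proposition 1 is a short extension of that fact.

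**Sample complexity.** For every sufficiently large $r$ and every spectrum, the flow succeeds throughout the range $1.541\,r\le a<3r$, where no invariant convex regularizer has $\Theta^\star$ as its unique solution.

**Conditioning.** For geometrically spaced eigenvalues, $r_{\rm eff}\le r/(2\log\kappa)$. The minimum in (1) is then at most $(1+\sqrt{2/\log\kappa})\,r$. For this family, ill-conditioning lowers our bound all the way to the counting bound.

**Scope.** The theorem is asymptotic in $n$ and concerns continuous time. We do not quantify $\gamma_0$ or the required smallness of $\alpha$. For small $r$, the condition $a\ge a_0$ dominates and no comparison with $3nr$ follows.

### 2.2 A Chain of Implicit Regions

A *rank-$k$ SOSP* (second-order stationary point) is a critical point of $L|_{\mathcal V_k}$ with PSD Hessian.

**Definition 1.** A *chain of implicit regions* with constant $C_0$ is a family

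$$
\mathcal M_k=\{\Theta\succeq0:\ \operatorname{rank}\Theta\le k,\ s<\bar s_k,\ L(\Theta)<\bar\ell_k\},\qquad 1\le k\le r,
$$

with the following properties.

- **C1.** We have $0\in\mathcal M_1$, and $s\le C_0\sqrt L$ on every $\mathcal M_k$.
- **C2.** We have $L\ge\bar\ell_k$ at every PSD matrix of rank at most $k$ with $s=\bar s_k$.
- **C3.** For $k<r$, every rank-$k$ SOSP in $\mathcal M_k$ belongs to $\mathcal M_{k+1}$.
- **C4.** The only rank-$r$ SOSP in $\mathcal M_r$ is $\Theta^\star$.

For $0\le k\le r$, put $T_k=\sum_{i>k}\theta_i^2$, $H_k=\sum_{i\le k}\theta_i^{-2}$ and

$$
\Psi_k(\tau)=2\Big(1-\frac ka\Big)\tau-\frac{H_k}a\tau^3+\frac{T_k}{a\tau}. \tag{2}
$$

Let $\tau_k$ be the smallest nonnegative root of

$$
2(a-k)\tau^2=T_k+3H_k\tau^4. \tag{3}
$$

We will see that it exists under (1). For $\tau>0$, equation (3) says that $\Psi_k'(\tau)=0$. Put $\ell_k=\frac a8\Psi_k(\tau_k)^2$ for $k<r$. We have $\tau_r=0$, and we set $\ell_r=0$.

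**Theorem 2 (Landscape).** *Under (1), w.h.p. there is a chain of implicit regions whose constant depends only on $\epsilon$. For any fixed tolerance, it can be chosen so that every rank-$k$ SOSP in $\mathcal M_k$ has $(\tau,L)$ within that tolerance of $(\tau_k,\ell_k)$.*

**Theorem 3 (Implicit regularization).** *Fix $n$ and $N$. For almost every $\mathcal A$ that admits a chain with constant $C_0$, the conclusion of Theorem 1 holds with $C=2C_0$.*

Theorem 1 follows from these two results. We prove Theorem 2 in Sections 3 and 4, Theorem 3 in Section 5, and Proposition 1 in Section 6.

## 3 Establishing the Chain of Implicit Regions

Fix $1\le k\le r$. Write $\lambda=(\lambda_1,\dots,\lambda_k)$, and set

$$
\beta=\frac ka,\qquad t=\frac{T_k}{a\theta_k^2},\qquad \Lambda(\tau)=\big(\theta_i+\tau^2/\theta_i\big)_{i\le k}.
$$

We use two standard facts.

- **Gordon's theorem** [Gor88]. Let $\mathcal E\subset\mathbb S$ be a set of unit vectors, and let $w=\mathbb E\sup_{\Delta\in\mathcal E}\langle Z,\Delta\rangle$. Then w.h.p. $\big|\|\mathcal A\Delta\|-1\big|\le w/\sqrt N+o(1)$ on $\mathcal E$.
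- **Spiked eigenvalues** [BN11]. If $n\sigma^2/2\to\tau^2<\theta_k^2$, the top $k$ eigenvalues of $\Theta^\star+\sigma Z$ converge to $\Lambda(\tau)$ in probability. They form a $\sigma$-Lipschitz function of $Z$, so they also converge in mean.

### 3.1 Confining Each Stage

**Lemma 1.** *Under (1), there is $\eta=\eta(\epsilon)>0$ such that, for each $k$, some $\bar q\in(0,1)$ satisfies*

$$
t+3\beta\bar q^2\le2(1-\beta)\bar q-\eta,\qquad \beta(1+\bar q)^2\le1-\bar q-\eta. \tag{4}
$$

*Proof.* Call $(\beta,t)$ admissible if some $q\in(0,1)$ satisfies both inequalities strictly with $\eta=0$. Admissibility is an open condition, and it is preserved when $\beta$ or $t$ decreases.

Suppose first that $\beta+t<1/c_\star$. If $\beta=0$, take $q=1/2$. Otherwise choose $q$ with $\beta(1+q)^2=1-q$. The first inequality then reads

$$
\beta+t<\frac{1-2q+5q^2}{1+q}=5(1+q)+\frac8{1+q}-12 .
$$

The right side is at least $4\sqrt{10}-12=1/c_\star$. Decreasing $q$ slightly proves admissibility.

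Suppose next that $(\beta,t)=(1,e^2/4)/(1+e')$ with $0\le e<e'\le1$. The two inequalities become $e^2/4+3q^2<2e'q$ and $(1+q)^2<(1+e')(1-q)$. Both hold at $q=e'/6$.

By (1), either $\beta+t\le1/((1+\epsilon)c_\star)$, or $(\beta,t)\le(1,e^2/4)/((1+\epsilon)(1+e))$ with $e=2\sqrt{r_{\rm eff}/r}\le c_\star-1$. These pairs form a compact set of admissible pairs, which gives a uniform $\eta$. ∎

Put $\bar\tau_k=\theta_k\sqrt{\bar q}$. The function $\tau^2\Psi_k'(\tau)$ is concave in $\tau^2$ and nonpositive at $0$. It is positive at $\bar\tau_k$, by (4) and $H_k\le k/\theta_k^2$. Hence $\tau_k$ is its only zero in $[0,\bar\tau_k]$. On this interval, $\Psi_k$ decreases before $\tau_k$ and increases after it. Since $3\beta\bar q\le2(1-\beta)$ and $1-\beta\ge\eta$, we also have

$$
\Psi_k(\tau)\ge\tfrac43\eta\tau+\frac{T_k}{a\tau}\qquad(0<\tau\le\bar\tau_k). \tag{5}
$$

**Lemma 2.** *Fix $s_0>0$. W.h.p., uniformly over PSD matrices of rank at most $k$ with $s\ge s_0$ and $\tau\le\bar\tau_k$,*

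$$
4u\tau\ge\Psi_k(\tau)+\frac{\|\lambda-\Lambda(\tau)\|^2}{a\tau}-o(1).
$$

*Proof.* The pair $(s,\lambda)$ ranges over a bounded set. Cover it by finitely many small cells and fix one of them. Let $\sigma=s/\sqrt N$, evaluated at a point of the cell, and let $y$ list the top $k$ eigenvalues of $Y=\Theta^\star+\sigma Z$. Von Neumann's trace inequality gives

$$
\sigma\langle Z,\Theta\rangle=\langle Y,\Theta\rangle-\langle\Theta^\star,\Theta\rangle\le\langle y,\lambda\rangle-\tfrac12\big(\|\lambda\|^2+\|\theta\|^2-s^2\big).
$$

In mean, $y\to\Lambda(\tau)$ and $\sigma\langle Z,\Theta^\star\rangle\to0$. Thus the width $w$ of the set of matrices $(\Theta-\Theta^\star)/s$ in the cell satisfies

$$
\frac w{\sqrt N}\le\frac12+\frac{\|\Lambda(\tau)\|^2-\|\theta\|^2-\|\lambda-\Lambda(\tau)\|^2}{2s^2}+o(1),
$$

up to an error that vanishes with the cell diameter. Now apply Gordon's theorem, using $s^2=2a\tau^2$ and $\|\Lambda(\tau)\|^2-\|\theta\|^2=2k\tau^2+H_k\tau^4-T_k$. ∎

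Stage $k$ will start at a loss close to $\ell_{k-1}$. We therefore call $(\tau,u,\lambda)$ *feasible* if $0<\tau\le\bar\tau_k$ and

$$
\Psi_k(\tau)+\frac{\|\lambda-\Lambda(\tau)\|^2}{a\tau}\le4u\tau\le\Psi_{k-1}(\tau_{k-1}). \tag{6}
$$

**Lemma 3.** *Let $\epsilon_1>0$, and let $a$ be large in terms of $\eta$ and $\epsilon_1$. Then $\tau_{k-1}<\bar\tau_k$ and $\Psi_{k-1}(\tau_{k-1})<\Psi_k(\bar\tau_k)$. Moreover, every feasible triple satisfies*

$$
\|\lambda-\Lambda(\tau)\|^2\le\epsilon_1a\theta_k^2,\qquad u\ge\beta\,\frac{2q(1+q)}{1-q}+\frac\eta4,\qquad\text{where } q=\tau^2/\theta_k^2. \tag{7}
$$

*Proof.* Rescale so that $\theta_k=1$, and put $h=H_k/a\le\beta$. Then $\Psi_{k-1}-\Psi_k=(1+\tau^2)^2/(a\tau)$. For $a>1/\eta$, (4) gives $\Psi_{k-1}'(\bar\tau_k)>0$. So $\tau_{k-1}<\bar\tau_k$, and $\tau_{k-1}$ minimizes $\Psi_{k-1}$ on $(0,\bar\tau_k]$.

Suppose that one of the remaining claims fails along a sequence of instances with $a\to\infty$. Pass to a subsequence along which $(\beta,h,t,\bar q)$ converges. Then $\Psi_k$ and $\Psi_{k-1}$ converge locally uniformly to the same function $\Psi$. Writing $\bar\tau$ for the limit of $\bar\tau_k$, we get

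$$
\limsup\Psi_{k-1}(\tau_{k-1})\le\inf_{(0,\bar\tau]}\Psi<\Psi(\bar\tau).
$$

This proves the second claim along the subsequence. For (7) there are two cases.

If $\lim t>0$, then (5) and (6) force $\tau$ to converge to the unique minimizer of $\Psi$ on $(0,\bar\tau]$. They also force $\|\lambda-\Lambda(\tau)\|^2/a\to0$. By (3), the limit of $u$ is $1-\beta-hq\ge1-\beta(1+q)$. Hence, in the limit,

$$
u-\beta\frac{2q(1+q)}{1-q}\ge1-\beta\frac{(1+q)^2}{1-q}\ge\eta .
$$

If $\lim t=0$, the infimum of $\Psi$ is zero. Then (5) and (6) give $\tau\to0$, $\|\lambda-\Lambda(\tau)\|^2/a\to0$ and $u\ge\eta/3$. In both cases (7) eventually holds, a contradiction. ∎

### 3.2 Locating the Local Minima

At a critical point of $L|_{\mathcal V_k}$ we have $G\Theta=0$. Let $g_1\ge g_2\ge\cdots$ be the eigenvalues of $G$ on $\ker\Theta$. The *profile* of the point is

$$
\pi=(\tau,u,\lambda,g_1,\dots,g_k).
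$$

Let $E_\perp$ be the component of $E$ normal to $\mathsf T$. Call the point *tame* if $\|G\|\le9s$ and $\|E_\perp\|_F\ge us/3$.

We now assign an exponent $\Sigma(\pi)$ to each profile with $0<\tau<\theta_k$, $u>0$ and $\lambda_k>0$. Put $b_i=u\tau/\lambda_i$. For $v\ge2b_i$, let $q_i(v)\in(0,1]$ solve $\sqrt q/(1+q)=b_i/v$. For $0<v<2b_i$, let $q_i(v)=1$. With $\mathrm{sc}$ the semicircle law on $[-2,2]$, define

$$
F(v)=\frac1a\sum_{i\le k}(1+q_i(v)),\qquad D(v)=1-v-F(v),\qquad \zeta(v)=-\frac{vD(v)}{v+F(v)},
$$

$$
\phi(v)=v-1-\log v+\frac1a\sum_{i\le k}\int\log|v-b_ix|\,d\mathrm{sc}(x).
$$

The $i$-th integral has derivative $(1+q_i(v))/v$ for $v\ge2b_i$, and $v/(2b_i^2)\le2/v$ otherwise. Therefore

$$
v\phi'(v)\le-D(v),\qquad\text{with equality for }v\ge2b_k. \tag{8}
$$

Let $z$ be the largest zero of $D$ in $(2b_k,\infty)$. If there is none, put $\Sigma(\pi)=-\infty$. Otherwise $z<1$, and $D<0$ on $(z,\infty)$.

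Let $y$ list the $k$ largest numbers among $\lambda_1,\dots,\lambda_k,g_1/u,\dots,g_k/u$, in decreasing order. Set

$$
\chi=\tfrac12(\|\lambda\|^2-\|\theta\|^2)+(2u-1)a\tau^2,\qquad \mathcal I=\frac1{4a\tau^2}\max\Big\{\|y-\Lambda(\tau)\|^2,\ \frac{\chi^2}{\|\theta\|^2}\Big\}.
$$

Let $\rho=g_1/\lambda_k$. Put $\mathcal J=\frac1{100}\min\{\zeta(\rho),1\}^2$ if $\rho>z$, and $\mathcal J=0$ otherwise. Finally, define

$$
\Sigma(\pi)=\phi(z)-\phi(u)-\mathcal I-\mathcal J .
$$

The term $\mathcal I$ measures how far $\Theta+G/u$ is from a typical noisy copy of $\Theta^\star$. The term $\mathcal J$ is the cost of remaining a local minimum while a stronger direction is left unused.

**Proposition 2 (First moment).** *If $\Sigma(\pi)<0$, then $\pi$ has a neighborhood that w.h.p. contains the profile of no tame rank-$k$ SOSP.*

**Proposition 3 (Only one error and loss survive).** *Let $a$ be large in terms of $\eta$. If $\pi$ is feasible, $u\le3$ and $\Sigma(\pi)\ge0$, then $\tau=\tau_k$ and $4u\tau=\Psi_k(\tau_k)$. In particular, no such profile exists when $k=r$.*

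We first show how these propositions give Theorem 2.

*Proof of Theorem 2.* Unit matrices of rank at most $2r$ have Gaussian width at most $(2+o(1))\sqrt{nr}$. Since $a>r$, Gordon's theorem gives, w.h.p.,

$$
\|\mathcal A\Delta\|\le3\|\Delta\|_F\qquad\text{whenever }\operatorname{rank}\Delta\le2r. \tag{9}
$$

At a critical point, $L=\langle\mathcal AE,\mathcal AE_\perp\rangle$, and $E_\perp$ is the compression of $\Theta^\star$ to $\ker\Theta$. So (9) implies that every critical point is tame and has $u\le3$.

*Small errors.* On the tangent space at $\Theta^\star$, the least singular value of $\mathcal A$ is at least $1-\sqrt{r/a}-o(1)\ge\eta/2-o(1)$. For $\Theta\in\mathcal V_r$ near $\Theta^\star$, the normal components of $E$ at $\Theta$ and at $\Theta^\star$ have rank at most $r$ and norm $O(s^2)$, uniformly in $n$.

Thus $u\ge\eta/4$ for small $s$, whereas a critical point has $u\le3\|E_\perp\|_F/s=O(s)$. We can therefore fix $s_0>0$ so that, when $0<s\le s_0$, we have $u\ge\eta/4$ and there is no critical point. Take $s_0$ smaller than $\theta_r$, so that matrices of rank below $r$ have $s>s_0$. Take it also smaller than every $\bar s_k:=\sqrt{2a}\,\bar\tau_k$.

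By Lemma 2 and (5), the bound $u\ge\eta/4$ then holds for all matrices of rank at most $k$ with $s\le\bar s_k$.

*Compactness.* At a rank-$k$ SOSP we have $L=\langle G,\Theta^\star\rangle\le g_1\operatorname{tr}\Theta^\star$. The Hessian formula (12) below, together with (9), gives $g_1\le9\lambda_k$. So the profiles of SOSPs with $s_0\le s\le\bar s_k$ lie in a fixed compact set on which $\lambda_k>0$.

Consider the feasible profiles in this set for which $(\tau,L)$ is at distance at least a given tolerance from $(\tau_k,\ell_k)$. For $k=r$, consider all feasible profiles in the set. They form a compact set, on which $\Sigma<0$ by Proposition 3. Cover it by finitely many of the neighborhoods from Proposition 2.

By compactness, these neighborhoods still cover when (6) is relaxed slightly. Lemma 2 therefore provides $\delta_k>0$ with the following property. W.h.p., every rank-$k$ SOSP with $s\le\bar s_k$ and $L\le\ell_{k-1}+\delta_k$ is within the tolerance, and equals $\Theta^\star$ if $k=r$.

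*The chain.* Set $\bar\ell_k=\ell_{k-1}+\delta_k$. Lemmas 2 and 3 give C2 when $\delta_k$ is small. Choose $\delta_r,\dots,\delta_1$ in this order, taking the tolerance at rank $k$ smaller than $\delta_{k+1}$ and $\bar\tau_{k+1}-\tau_k$. This gives C3 and C4. The zero matrix has $\tau=\tau_0$ and $L(0)\to\ell_0$, so C1 holds with $C_0=4/\eta$. ∎

*Proof of Proposition 3.* Rescale so that $\theta_k=1$. All constants in this proof depend only on $\eta$.

Call an index $i$ *low* if $\lambda_i<(1-c_1)(1+\tau^2)$, where $c_1$ is a small constant. Let $m$ be the number of low indices, and put $x=m/a$. Since $\Lambda_i(\tau)\ge1+\tau^2$, (7) gives $x\le\epsilon_1/c_1^2$. We may thus make $x$ as small as we need.

For an index that is not low, and for $v\ge u$,

$$
\frac{b_i}v\le\frac{\tau}{(1-c_1)(1+\tau^2)},\qquad -vq_i'(v)=\frac{2q_i(1+q_i)}{1-q_i}\le\frac{2\tau^2(1+\tau^2)}{1-\tau^2}+\frac\eta8 .
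$$

The last inequality holds for small $c_1$, because $\tau^2\le1-\eta$. By (7), the function $D$ with its low terms removed has derivative at most $-1+(u-\eta/8)/v\le-c$, where $c=\eta/24$. Each low term varies by at most $1/a$. Hence

$$
D(v')-D(v)\le-c(v'-v)+x\qquad(u\le v\le v'). \tag{10}
$$

If $u\ge z$, then (8) gives $\phi(u)\ge\phi(z)$, with strict inequality unless $u=z$. If $u<z$, then (8), (10) and $u\ge\eta/4$ give

$$
\phi(u)-\phi(z)\ge\int_u^z\frac{c(z-v)-x}{v}\,dv\ge\frac c4(z-u)^2-Cx^2 .
$$

So $\Sigma(\pi)\ge0$ implies

$$
\frac c4(z-u)_+^2+\mathcal I+\mathcal J\le Cx^2. \tag{11}
$$

Put $v_0=\max\{z,u\}$. Then $v_0\le u+Cx$ and $D(v_0)\le0$. If $\rho>v_0$, then (10), $F\le2$ and $\rho\ge\eta/4$ give

$$
\zeta(\rho)\ge\frac\eta9\big(c(\rho-v_0)-x\big).
$$

By (11), in every case $\rho\le u+Cx$. Equivalently, $g_1/u\le(1+Cx)\lambda_k$, after enlarging $C$.

Suppose that $m\ge1$, so that the index $k$ is low. For small $x$, the last $m$ entries of $y$ are then at most $(1-c_1/2)(1+\tau^2)$. This gives $\mathcal I\ge c_1^2x/16$, which contradicts (11) when $x$ is small. Therefore $m=0$.

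It follows that $u=z$ and $\mathcal I=\mathcal J=0$. In particular $\rho\le u$, so $\lambda=y=\Lambda(\tau)$. Now $\chi=0$ reads $4u\tau=\Psi_k(\tau)$. Also $q_i(u)=\tau^2/\theta_i^2$, so $D(u)=0$ reads $u=1-\beta-H_k\tau^2/a$. Eliminating $u$ gives (3), whose only root in $[0,\bar\tau_k]$ is $\tau_k$. ∎

## 4 Establishing the First-Moment Bound

Let $d=\dim\mathcal V_k$, so that $d/N\to\beta$. In an eigenbasis of $\Theta$, a tangent vector has a symmetric $k\times k$ block and an off-diagonal block $K$. The normal displacement of $\mathcal V_k$ is $K\operatorname{diag}(\lambda)^{-1}K^\top$ to second order. Hence the Hessian of $L/2$ at a critical point is

$$
\mathsf H=P_{\mathsf T}\mathcal A^*\mathcal AP_{\mathsf T}-B. \tag{12}
$$

Here $B$ is the shape operator of $\mathcal V_k$ in the normal direction $G$. Its eigenvalues are $g_j/\lambda_i$ for $i\le k$ and $j\le n-k$, together with $k(k+1)/2$ zeros.

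Fix a profile $\pi$, and let $\nu$ be the average of the semicircle laws of radii $2b_1,\dots,2b_k$.

**Lemma 4.** *Let $W=M^\top M$, where $M$ is $(N-1)\times d$ with independent $\mathcal N(0,1/N)$ entries. Let $B_n$ be deterministic symmetric matrices of bounded norm. Suppose that their spectral distributions tend to $\nu$ and that $\liminf\lambda_{\max}(B_n)\ge\rho$. Then*

$$
\limsup\frac1N\log\mathbb E\big[\det(W-B_n)\,\mathbf 1\{W\succeq B_n\}\big]\le\phi(z)-\mathcal J .
$$

*If $z$ does not exist, the left side is $-\infty$.*

*Proof.* We use the Marchenko–Pastur theorem in the following form [RM11, Theorem 1]. The spectral distribution of $W-B_n$ converges to a law $\mu$. For nonreal $\xi$, the function $S(\xi)=\int(x+\xi)^{-1}d\mu(x)$ satisfies

$$
S(\xi)=\int\frac{d\nu(x)}{\omega(\xi)-x},\qquad \omega(\xi)=\xi+\frac1{1+\beta S(\xi)}.
$$

Moreover, for deterministic unit vectors $\Delta$, in probability,

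$$
\Delta^\top\big[(W-B_n+\xi)^{-1}-(\omega(\xi)-B_n)^{-1}\big]\Delta\to0. \tag{13}
$$

*Concentration.* We have $\mathbb E\det(W-B_n)^2\le e^{O(N)}$, and $\mathbb P(\|W\|>K)\le e^{-cKN}$ for large $K$. On the convex set $\{M:\|M\|^2\le K\}$, normalized Lipschitz spectral statistics are $O(d^{-1/2})$-Lipschitz functions of $M$. They therefore concentrate at speed $n^2$.

Letting $K\to\infty$ at the end, we may assume that the spectrum is bounded and that its distribution tends to $\mu$. If $\mu$ charges $(-\infty,0)$, the left side of the claim is $-\infty$. Assume that it does not.

*The determinant.* Now $\omega$ is real analytic on $(0,\infty)$. For $v>2b_k$ we have $\beta\int(v-x)^{-1}d\nu=F(v)/v$. Thus $\zeta(\omega(\xi))=\xi$ for large $\xi$, and this identity continues analytically as long as $\omega(\xi)>2b_k$.

Since $\zeta'(v)\to-\infty$ as $v\downarrow2b_k$, the function $\zeta$ has a largest critical point in $(2b_k,\infty)$. The relation $\zeta'(\omega)\omega'=1$ keeps $\omega$ above that point for all $\xi>0$. Consequently $z$ exists, $\omega(0+)=z$, and $\zeta$ is increasing on $(z,\infty)$.

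Put $w=\omega-\xi$. Then

$$
\beta\int\log(x+\xi)\,d\mu(x)=w-1-\log w+\beta\int\log(\omega-x)\,d\nu(x).
$$

Indeed, both sides have derivative $\beta S(\xi)$, and their difference vanishes at infinity. On the event $W\succeq B_n$ we have $\det(W-B_n)\le\det(W-B_n+\xi)$. Letting $\xi\downarrow0$ bounds the determinant by $e^{N\phi(z)+o(N)}$.

*The probability.* It remains to show that $\mathbb P(W\succeq B_n)\le e^{-N\mathcal J+o(N)}$ when $\rho>z$. Pass to a subsequence with $\lambda_{\max}(B_n)\to\rho'\ge\rho$, and let $\Delta$ be a top eigenvector of $B_n$.

As a nonreal $\xi$ approaches $\zeta(\rho')$, the limit $1/(\omega(\xi)-\rho')$ in (13) is unbounded. So w.h.p. $W-B_n$ has an eigenvalue in any fixed neighborhood of $-\zeta(\rho')$. Also $\|M\|\le3$ w.h.p.

Any matrix $M'$ with $M'^\top M'\succeq B_n$ is at Frobenius distance at least

$$
\sqrt{9+\zeta(\rho)}-3-o(1)\ge\tfrac17\min\{\zeta(\rho),1\}-o(1)
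$$

from this typical set of matrices $M$. Gaussian concentration gives the claim. ∎

**Lemma 5.** *For almost every $\mathcal A$, each $L|_{\mathcal V_k}$ with $0\le k\le r$ has finitely many critical points with $L>0$. Each of them is nondegenerate, and $G$ has simple spectrum on $\ker\Theta$.*

*Proof.* Critical points with $L>0$ correspond to the zeros of the Gaussian field

$$
(\Theta,\mathbf r)\mapsto\big(\mathcal AE-\mathbf r,\ P_{\mathsf T}\mathcal A^*\mathbf r\big)
$$

on the open set where $\mathbf r\ne0$ and $E\notin\mathsf T$. The field is smooth and has nondegenerate covariance on this set. Its zeros are therefore almost surely nondegenerate, and the weighted Kac–Rice formula applies [AW09, Chapter 6]. A discrete semialgebraic set is finite.

By a Schur complement, the absolute Jacobian of the field is $|\det\mathsf H|$. Let $p_\Theta$ be the density of $G$ on $\mathbb S$. Integrating out $\mathbf r$ shows that the expected number of critical points with $(\Theta,G)$ in a Borel subset $\mathcal S$ of the normal bundle is

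$$
\iint_{\mathcal S}p_\Theta(G)\ \mathbb E\big[\,|\det\mathsf H|\ \big|\ G\,\big]\,dG\,d\Theta. \tag{14}
$$

Normal vectors with a repeated eigenvalue form a null set, which gives the last claim. For $k=0$, that claim holds because $G$ has a density. ∎

To count only SOSPs, we insert $\mathbf 1\{\mathsf H\succeq0\}$ in the conditional expectation in (14).

*Proof of Proposition 2.* Let $\mathcal S$ consist of the tame pairs whose profile is within $o(1)$ of $\pi$, at an arbitrary rate. We show that the expected number of SOSPs in $\mathcal S$ has exponential rate at most $\Sigma(\pi)$. A diagonal argument and Markov's inequality then give the proposition.

*Step 1: the density.* Write $\ell=\langle G,E\rangle=L(\Theta)$. The variable $N\ell/s^2$ is chi-squared with $N$ degrees of freedom. Given $\ell$, the component of $G$ orthogonal to $E$ is isotropic Gaussian with variance $\ell/N$.

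Let $\mathsf n_v$ be the $\mathcal N(0,vI)$ density on $\mathbb S$. Multiplying the two densities and using Stirling's formula, we get on $\mathcal S$

$$
p_\Theta(G)=e^{N(1/2+\log u)+o(N)}\ \mathsf n_{\ell/N}(G). \tag{15}
$$

Split the range of $\ell$ into intervals of length $n^{-3}$. There are polynomially many, so it suffices to treat one of them. If $\ell'$ is its right endpoint, then $\mathsf n_{\ell/N}\le2\,\mathsf n_{\ell'/N}$ for large $n$.

*Step 2: the Hessian.* Given $\mathbf r=\mathcal AE$ and $G$, the operator $\mathcal A$ is distributed as

$$
\mathbf r\langle G,\cdot\rangle/\ell+P_{\mathbf r}^\perp\tilde{\mathcal A}P_E^\perp,
$$

where $\tilde{\mathcal A}$ is an independent copy. Since $G\perp\mathsf T$, the Hessian is distributed as $QWQ-B$. Here $W$ is as in Lemma 4, $Q=(I-ee^\top)^{1/2}$, and $e=P_{\mathsf T}E/s$. Tameness bounds both $\|B\|$ and $\|Q^{-1}\|$.

We may discard those $G$ whose spectral distribution is not within $o(1)$ of the semicircle law of radius $2u\tau$. Under the Gaussian weight, a fixed deviation costs a factor $e^{-cn^2}$ [BG97]. All other factors in (14), including the volume of the relevant bounded part of $\mathcal V_k$, are at most $e^{O(n\log n)}$.

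For the remaining $G$, put $B_n=Q^{-1}BQ^{-1}$. This is a bounded perturbation of $B$ of rank at most two, and $\lambda_{\max}(B_n)\ge\lambda_{\max}(B)$. Since $\det Q\le1$, Lemma 4 gives, uniformly,

$$
\mathbb E\big[\det\mathsf H\ \mathbf 1\{\mathsf H\succeq0\}\,\big|\,G\big]\le e^{N(\phi(z)-\mathcal J)+o(N)}. \tag{16}
$$

If $z$ does not exist, the left side is superexponentially small, and the same argument below gives rate $-\infty$.

*Step 3: comparison with denoising.* Let $v$ range over an interval that shrinks slowly to $u$. Expanding $\|G-vE\|_F^2$ gives

$$
\mathsf n_{\ell'/N}(G)=e^{N(1/2-u)+o(N)}\,\mathsf n_{\ell'/N}(G-vE).
$$

The average of $\log|v-x|$ over an interval of $v$ is continuous in $x$. Jensen's inequality therefore gives

$$
\operatorname{avg}_v|\det(v-B)|\ge\exp\Big(n\sum_{i\le k}\int\log|u-b_ix|\,d\mathrm{sc}(x)-o(N)\Big).
$$

Combining these two estimates with (15) and (16), we bound the expected count by

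$$
e^{N(\phi(z)-\phi(u)-\mathcal J)+o(N)}\ \sup_v\iint_{\mathcal S}\mathsf n_{\ell'/N}(G-vE)\,|\det(v-B)|\,dG\,d\Theta. \tag{17}
$$

Put $Y=\Theta+G/v$. The map $(\Theta,G)\mapsto G-vE=v(Y-\Theta^\star)$, from the normal bundle to $\mathbb S$, has Jacobian $|\det(v-B)|$. Almost every $Y$ has at most $\binom nk=e^{o(N)}$ preimages, since $\Theta$ is a sum of $k$ of its spectral components.

By the area formula, the integral in (17) is at most $e^{o(N)}$ times the probability that $Y=\Theta^\star+\sigma Z$ arises from a pair in $\mathcal S$. Here $N\sigma^2=\ell'/v^2\to2a\tau^2$.

Any such $Y$ has top eigenvalues $y+o(1)$. It also satisfies

$$
\langle Y-\Theta^\star,\Theta^\star\rangle=\langle\Theta,\Theta^\star\rangle+\ell/v-\|\theta\|^2=\chi+o(1).
$$

The top eigenvalues are $\sigma$-Lipschitz in $Z$ and converge to $\Lambda(\tau)$. The inner product is a centered Gaussian with variance $\sigma^2\|\theta\|^2$. Gaussian concentration bounds the probability by $e^{-N\mathcal I+o(N)}$. So (17) is at most $e^{N\Sigma(\pi)+o(N)}$. ∎

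## 5 Establishing Implicit Regularization

Fix $\mathcal A$ as in Lemma 5, together with a chain. Constants may now depend on the whole instance.

Between perturbations, $\Theta=XX^\top$ obeys $\dot\Theta=G\Theta+\Theta G$, and $L$ is nonincreasing. Let $P_j$ be the projection onto the top $j$ eigenvectors of $\Theta$, and set $\lambda_{r'+1}=0$. Whenever $\lambda_{j+1}\le\lambda_j/2$, first-order perturbation theory gives

$$
\dot P_j=P_j^\perp GP_j+P_jGP_j^\perp+O\Big(\|G\|\frac{\lambda_{j+1}}{\lambda_j}\Big),\qquad \frac d{dt}\sum_{i\le j}\log\lambda_i=2\operatorname{tr}(GP_j). \tag{18}
$$

A *plateau* is either the zero matrix, with $k=0$, or a rank-$k$ SOSP in $\mathcal M_k$ with $1\le k<r$. By C1 and Lemma 5 there are finitely many plateaus, and each is a strict local minimum on $\mathcal V_k$.

At a plateau $\bar\Theta$, let $\bar G$ be the value of $G$, and let $g_1>g_2>\cdots$ be its eigenvalues on $\ker\bar\Theta$. We have $g_1>0$, because $\langle\bar G,\Theta^\star\rangle=L(\bar\Theta)>0$. Put $m_j=g_1+\dots+g_{j-k}$.

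**Lemma 6 (Directions emerge one at a time).** *Choose $c>0$, then $\varrho>0$, and then $\gamma_0>0$ sufficiently small. Let $\gamma\le\gamma_0$. Suppose that at some time $\lambda_{k+1}<\gamma$, $L(\Theta)\le L(\bar\Theta)+\gamma_0$, and*

$$
\|\Theta-\bar\Theta\|_F<\varrho,\qquad \lambda_{j+1}<\varrho\lambda_j,\qquad \operatorname{tr}(\bar GP_j)>m_j-c\qquad(k<j\le r'). \tag{19}
$$

*Then $\lambda_{k+1}$ reaches $\gamma$ in finite time. Until then, (19) persists, and the ratios $\lambda_{j+1}/\lambda_j$ with $j>k$ decay exponentially at a fixed rate.*

*Proof.* We show that no inequality in (19) can be the first to fail.

By strict local minimality and compactness, a PSD matrix with $\|\Theta-\bar\Theta\|_F=\varrho$ and $\lambda_{k+1}\le\gamma_0$ has loss above $L(\bar\Theta)+\gamma_0$. This preserves the first inequality.

The range of $P_k$ is within $O(\varrho)$ of the range of $\bar\Theta$, on which $\bar G$ vanishes. Hence $\operatorname{tr}(\bar GP_j)\le m_j+O(\varrho)$. By (18),

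$$
\frac d{dt}\log\lambda_j=2g_{j-k}+O(c+\varrho)\qquad(k<j\le r').
$$

So $\lambda_{k+1}$ grows exponentially and the ratios decay exponentially. This preserves the second inequality.

Finally, (18) gives

$$
\frac d{dt}\operatorname{tr}(\bar GP_j)=2\|P_j^\perp\bar GP_j\|_F^2+O(\varrho). \tag{20}
$$

The first term vanishes only when $P_j$ commutes with $\bar G$. On such projections, $\operatorname{tr}(\bar GP_j)$ takes finitely many values. For small $c$, the level $m_j-c$ is not among them. For small $\varrho$, the derivative (20) is then positive on that level. ∎

Shrink $\varrho$ and $\gamma_0$ so that two more properties hold at every plateau. First, $L>\gamma_0^2$ on the $\varrho$-ball around it. Second, each perturbation maps the PSD matrices of rank at most $k+1$ in the closed $\varrho$-ball into $\mathcal M_{k+1}$. The second property is available by C1 and C3.

Call a sequence of states, taken just before the $k$-th perturbation, *$k$-ready* if:

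- it converges to a rank-$k$ matrix that every perturbation maps into $\mathcal M_k$;
- for $k\le j\le r'$, the ratio $\lambda_{j+1}/\lambda_j$ tends to zero and $P_j$ converges.

**Proposition 4.** *Along every $k$-ready sequence, the probability that Algorithm 1 stops with error at most $2C_0\delta$ tends to one.*

*Proof of Theorem 3.* Let $\bar G$ be the value of $G$ at zero. For fixed $T$, we have $X(T)/\alpha\to e^{T\bar G}\bar X$ as $\alpha\to0$. The matrix $\bar G$ has simple spectrum. So, for almost every $\bar X$, the hypotheses of Lemma 6 with $k=0$ hold at some large time $T$ for all small $\alpha$.

The time until $\lambda_1=\gamma$ tends to infinity as $\alpha\to0$, so all the ratios tend to zero. Thus every sequence $\alpha\to0$ has a $1$-ready subsequence. Proposition 4 and dominated convergence finish the proof. ∎

*Proof of Proposition 4.* We use downward induction on $k$.

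*The limiting trajectory.* Write the limit of the sequence as $X_-X_-^\top$ with $X_-\in\mathbb R^{n\times k}$. On bounded time intervals after the perturbation, the trajectories converge to the width-$k$ flow started at $(I+\gamma\Xi_k)X_-$. This starting point has a density on $\mathbb R^{n\times k}$.

By C2, the limiting trajectory stays in $\mathcal M_k$. It is bounded, so by Łojasiewicz's theorem it converges, and by C2 its limit $\bar\Theta$ lies in $\mathcal M_k$. The set of initial points attracted to strict saddles is null; apply [LPP19] to the time-one map. Hence the limit is almost surely second-order stationary for $f$.

If $L(\bar\Theta)>0$, then $G$ has a positive eigenvalue there. A limiting factor with dependent columns would then be a strict saddle. So $\bar\Theta$ is a rank-$k$ SOSP. If $L(\bar\Theta)=0$, then $\bar\Theta=\Theta^\star$ by C1.

*The case $k=r$.* By C4, the limit is $\Theta^\star$. The limiting loss drops below $\delta^2$ in finite time, and $\lambda_{r+1}\to0$ uniformly up to that time. By C1, the algorithm stops with error at most $C_0\delta+o(1)$.

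*The case $k<r$.* Now $\bar\Theta$ is a plateau. We verify the last condition in (19).

Condition on $\Xi_kX_-$. This fixes the limiting trajectory, its initial range $U$, and the solution $\Phi$ of $\dot\Phi=G\Phi$ with $\Phi(0)=I$. For $k<j\le r'$, the top-$j$ eigenspace at time $t$ converges to $\Phi(t)V$ for some $j$-dimensional space $V\supset U$. The restriction of $\Xi_k$ to the complement of the range of $X_-$ has a conditional density. So $V$ has a density on the Grassmannian of such spaces.

Let $P(t)$ be the projection onto $\Phi(t)V$. It obeys the first equation in (18) with no error term. The $j$-dimensional volume in $V$ grows at logarithmic rate $\operatorname{tr}(GP(t))$. By the argument for (20), at late times neither level $m_j-c$ nor level $m_j-c/2$ can be crossed downward.

Since $\Phi(t)$ is invertible, some $V\supset U$ lies above the level $m_j-c/2$ at a late time. Its upper exponent of volume growth is then at least $m_j-c/2$. The $j$-vectors with smaller upper exponent form a linear subspace. That subspace therefore meets the Grassmannian in a proper algebraic subset, which is null.

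So almost every $V$ lies above the level $m_j-c$ at arbitrarily late times, and hence at all sufficiently late times.

For almost every $\Xi_k$, the hypotheses of Lemma 6 thus hold at some large fixed time, for all late terms of the sequence. At that time $\lambda_{k+1}\to0$, so the wait until $\lambda_{k+1}=\gamma$ tends to infinity. The loss decreases during the whole stage and is still above $\gamma_0^2$ at its end, so the algorithm does not stop.

By Lemma 6, every subsequence of the states at the next perturbation has a $(k+1)$-ready subsequence. The induction hypothesis and dominated convergence complete the proof. ∎

## 6 Establishing the Lower Bound for Convex Regularizers

*Proof of Proposition 1.* Let $\mathcal C$ be the convex cone generated by the matrices $O\Theta^\star O^\top-\Theta^\star$, with $O$ orthogonal. If $V$ lies in the polar cone $\mathcal C^\circ$, then $\Theta^\star$ maximizes $\langle V,\cdot\rangle$ over its orbit.

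Such a $V$ commutes with $\Theta^\star$, so it is block diagonal with respect to the range and kernel of $\Theta^\star$. Swapping eigenvectors shows that $V_{11}\succeq vI$, where $v=\lambda_{\max}(V_{22})$. By the Hoffman–Wielandt inequality,

$$
\|Z-V\|_F^2\ge2\|Z_{12}\|_F^2+r\,(v-\|Z_{11}\|)_+^2+\sum_j(\lambda_j(Z_{22})-v)_+^2 .
$$

W.h.p. the first term is $(1+o(1))nr$. Fix a small $e>0$. If $v\le(1-e)\sqrt{2n}$, the last term is $\Omega(n^2)$ by the semicircle law. Otherwise the middle term is at least $(2(1-e)^2-o(1))nr$.

So the statistical dimension $\mathsf d=\mathbb E\operatorname{dist}(Z,\mathcal C^\circ)^2$ is at least $(3-o(1))nr$. The same bound holds for a suitable finitely generated subcone.

By [ALMT14, Theorem 7.1], a uniformly random subspace of codimension at most $\mathsf d-x$ meets such a cone nontrivially with probability at least $1-4e^{-x^2/(8\mathsf d+8x)}$. Since $a<3r$, w.h.p. $\ker\mathcal A$ contains a nonzero $\Delta\in\mathcal C$.

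For small $h>0$, the matrix $\Theta=\Theta^\star+h\Delta$ lies in the convex hull of the orbit of $\Theta^\star$. It is therefore PSD, and $R(\Theta)\le R(\Theta^\star)$ for every invariant convex $R$. ∎

## 7 Conclusion

In Gaussian matrix sensing at large fixed rank, infinitesimally perturbed gradient flow needs little more than half the measurements that any invariant convex regularizer needs. For decaying spectra it reaches the counting bound to leading order. Its advantage comes from visiting the ranks in order, so that each stage begins inside a region where all local minima have the same asymptotic error and loss. Two questions remain open.

**The exact threshold.** The constant $c_\star$ is where our stability condition, the second inequality in (4), first fails along the path for a flat spectrum. We have not shown that the flow fails below it.

**Quantitative guarantees.** Theorem 2 does not refer to a particular algorithm. A quantitative version of it, with lower bounds on the gradient away from critical points, would be a first step toward polynomial bounds on the step size, the initialization scale and the running time.
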